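# Noisy Flow Matching on Gaussians: How Close Can a Schedule Come to Optimal Transport?

Claude

*Autonomous unpublished manuscript*

## Abstract

Between independent centred Gaussians, noise-free flow matching is optimal transport exactly when the covariances commute, and the schedule has no effect on the map. With latent Gaussian noise, $X_t=a(t)X_0+b(t)X_1+c(t)Z$, the schedule does matter. We study how much it can gain when $a,b$ are scalar and $c$ is diagonal. A schedule is scored by the worst ratio of its quadratic cost to the optimal cost, over covariances with spectra in $[1,\kappa]$, in any dimension $d\ge2$.

Without noise the score is exactly $(\kappa+1)^2/(4\kappa)$. If $b^2/(a^2+b^2)$ never decreases, the best score is exactly $2(\kappa+1)/(\sqrt\kappa+1)^2$. Over all schedules, the best score is $1+\Theta((\kappa-1)^6)$ as $\kappa\to1$, and it tends to $2$ as $\kappa\to\infty$. For scalar $c$ and large $d$, the lower bound persists for schedules tuned to the covariances, unless their variation is exponential in $d$. The main tool is a planar formula: averaged over orientations, the rotation produced by a schedule is the integral of a fixed density over the numerical range of $\Sigma_0+i\Sigma_1$.

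## 1 Introduction

*One sentence: noise lowers the worst-case price of Gaussian flow matching from unbounded to two, and no fixed schedule lowers it further.*

The starting point is [Noo26]. It shows that noise-free flow matching from $\mathcal N(0,\Sigma_0)$ to $\mathcal N(0,\Sigma_1)$ gives $(\Sigma_1\Sigma_0^{-1})^{1/2}$ for every schedule. This map differs from the optimal-transport (OT) map by a rotation in whitened coordinates, which is trivial exactly when $[\Sigma_0,\Sigma_1]=0$. Optimality for commuting pairs, and its failure in general, also appear in [HCD25]. Non-optimality of related heat-flow maps goes back to [Tan21; LS22]. These results do not say how large the loss can be, or whether a richer schedule can remove it.

The standard enrichment is latent noise [ABV23], and there are reasons to expect it to help. Optimising over general nonlinear interpolants can recover OT [AV23], and linear schedules have been optimised to lower transport cost [Alb+24]. Passing through pure noise, as in [Su+23], gives the map $\Sigma_1^{1/2}\Sigma_0^{-1/2}$, whose cost is at most twice the optimum by the Araki–Yamagami inequality [AY81]. This cost, the noise-free cost and the optimal cost are three of the matrix Hellinger quantities compared in [BGJ19]. Recent Gaussian analyses treat schedules for commuting covariances [Cla+26] and surrogates for the Wasserstein cost [RLT26]. We know of no earlier lower bound on the excess cost that holds for all noise schedules.

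**Contributions.** All results concern centred Gaussians with spectra in $[1,\kappa]$ and the schedules of Section 2.

1. The exact worst-case cost ratio without noise, and the exact optimum over monotone schedules (Theorem 1(i), (ii)).
2. A lower bound for every fixed schedule, with an additive gap that does not depend on the schedule. Its limit as $\kappa\to\infty$ and its order as $\kappa\to1$ are both sharp (Theorem 1(iii), (iv)).
3. An exponential lower bound on the variation of white-noise schedules that beat this bound by using the covariances (Theorem 1(v)).
4. A numerical-range formula for the planar rotation (Lemma 1). For $d=2$ and white noise, it shows that the commutation criterion survives for monotone schedules and fails for general ones (Corollary 1).

**What the barrier covers.** A schedule may oscillate, run backwards, use a different noise level in each coordinate and visit pure noise repeatedly. The endpoints must be independent and their coefficients scalar.

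## 2 Setup

*One sentence: every schedule produces a rotation, and the rotation determines the cost.*

Let $X_0\sim\mathcal N(0,\Sigma_0)$, $X_1\sim\mathcal N(0,\Sigma_1)$ and $Z\sim\mathcal N(0,I)$ be independent in $\mathbb R^d$, with $\Sigma_0,\Sigma_1\succ0$. Put $X_t=aX_0+bX_1+cZ$, where $a,b$ are scalars and $c$ is a diagonal matrix.

Only the squares $u=a^2$, $v=b^2$, $N=c^2$ matter. A *schedule* is a continuous, piecewise $C^1$ path $(u,v,N)$ on $[0,1]$ from $(1,0,0)$ to $(0,1,0)$ with $(u+v)I+N\succ0$ throughout. The conditional velocity is linear, and its flow is

$$\dot\Phi_t=\tfrac12\dot\Sigma_t\Sigma_t^{-1}\Phi_t,\qquad \Phi_0=I,\qquad \Sigma_t=u\Sigma_0+v\Sigma_1+N. \tag{1}$$

**The map and its cost.** The flow-matching map is $T=\Phi_1$. With $S_t=\Sigma_t^{1/2}$, the factorisation of [Noo26, Lemma 4] reads

$$\Phi_t=S_tU_tS_0^{-1},\qquad \dot U_t=\tfrac12\big(\dot S_tS_t^{-1}-S_t^{-1}\dot S_t\big)U_t,\qquad U_0=I. \tag{2}$$

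Substitution in (1) verifies it for any covariance path. The generator is antisymmetric, so $U:=U_1\in SO(d)$. The cost of $T$ and the optimal cost [BJL19] are

$$\mathcal C=\mathbb E|TX_0-X_0|^2=\|S_1U-S_0\|_F^2,\qquad W^2=\min_{Q\text{ orthogonal}}\|S_1Q-S_0\|_F^2. \tag{3}$$

**Schedules.** The noise is *white* if $N$ is always a multiple of $I$. On the set where $u+v>0$, let $r=v/(u+v)$. A schedule is *monotone* if $r$ is nondecreasing on this set. Its *variation* is $V=\int|\dot r|\,dt$, taken over the same set.

Three schedules recur. Write $P=S_0^{-1}\Sigma_1S_0^{-1}$, and let arrows denote straight segments.

| name | covariance path | rotation $U$ |
|---|---|---|
| direct | $\Sigma_0\to\Sigma_1$ | $U_{\rm dir}=S_1^{-1}S_0P^{1/2}$ |
| bridge | $\Sigma_0\to I\to\Sigma_1$ | $I$ |
| loop | $\Sigma_0\to I\to\Sigma_1\to\Sigma_0\to I\to\Sigma_1$ | $U_{\rm dir}^\top$ |

Every noise-free schedule gives the direct map, because $S_0(uI+vP)^{1/2}S_0^{-1}$ solves (1). On a segment with an endpoint at $I$, the generator in (2) vanishes. This gives the other two rows. The bridge is monotone and the loop is not.

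**Notation.** $\mathcal P_\kappa$ is the set of pairs with $I\preceq\Sigma_0,\Sigma_1\preceq\kappa I$. The *score* of a schedule is the supremum of $\mathcal C/W^2$ over pairs in $\mathcal P_\kappa$ with $\Sigma_0\ne\Sigma_1$. By continuity, a schedule with score $K$ satisfies $\mathcal C\le KW^2$ on all of $\mathcal P_\kappa$. The infimum of the score over noise-free, monotone and all schedules is written $K_{\rm dir}(\kappa)$, $K_{\rm mon}(\kappa)$ and $K_{\rm all}(\kappa)$. For $R>1$ put

$$p_R=\frac{R+1}{2\sqrt R},\qquad \tau_R=\frac{\sqrt R-1}{\sqrt R+1},\qquad\text{so that}\qquad \tau_R^2=\frac{p_R-1}{p_R+1}.$$

## 3 An illustration: the sheared pair

*One sentence: one closed-form planar family supplies all of our hard instances.*

Let $d=2$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Write $U_t=e^{\theta_tJ}$ with $\theta_t$ continuous and $\theta_0=0$, and set $\theta=\theta_1$. Define $F>0$ and $\theta_\star\in(-\pi/2,\pi/2)$ by

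$$Fe^{i\theta_\star}=\operatorname{tr}(S_0S_1)+i\operatorname{tr}(S_0S_1J).$$

Then $\operatorname{tr}(S_0S_1U)=F\cos(\theta-\theta_\star)$. The OT map has positive determinant, so the minimum in (3) is attained at a rotation. Hence

$$\mathcal C=W^2+4F\sin^2\frac{\theta-\theta_\star}{2}. \tag{4}$$

The *sheared pair* with shape $R>1$, scale $s>0$ and small shear $z$ is

$$\Sigma_0=\begin{pmatrix}sR&-z\\-z&s\end{pmatrix},\qquad \Sigma_1=\begin{pmatrix}sR&z\\z&s\end{pmatrix}.$$

Let $\ell=s(R+1)$ and $\rho=\sqrt{s^2R-z^2}$. From $S_j=(\Sigma_j+\rho I)/\sqrt{\ell+2\rho}$ we get $\operatorname{tr}(S_0S_1J)=2zs(R-1)/(\ell+2\rho)$. Also $F^2=\operatorname{tr}(\Sigma_0\Sigma_1)+2\rho^2$ and $W^2=2\ell-2F$. Therefore

$$F=\sqrt{\ell^2-4z^2},\qquad W^2=\frac{4z^2}{\ell}+O(z^4),\qquad \theta_\star=\frac{2z\tau_R}{\ell}+O(z^3). \tag{5}$$

Suppose a schedule produces $\theta=-(2z\tau_Rp_R/\ell)\,m+O(z^2)$ for some number $m$. Then

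$$\mathcal C/W^2\longrightarrow 1+\tau_R^2(1+p_Rm)^2\qquad(z\to0).$$

We shall see that the direct, bridge and loop schedules have $m=1$, $0$ and $-1$. Optimal transport requires $m=-1/p_R$, which depends on the shape. The obstruction is that, for any schedule, suitable averages of $m$ must agree for two different shapes.

## 4 The price of a schedule

*One sentence: the rotation is an integral over an ellipse, and two averages over ellipses can be taken in either order.*

### 4.1 The theorem

Define

$$B(\kappa)=1+\frac{(p-1)^3(p+1)}{(p^2+p-1)^2},\qquad p=\tfrac12\big(\kappa^{1/6}+\kappa^{-1/6}\big).$$

This function is continuous and exceeds $1$ for $\kappa>1$. It tends to $2$ as $\kappa\to\infty$, and $B(\kappa)-1\sim2(\kappa-1)^6/72^3$ as $\kappa\to1$.

**Theorem 1** (The factor-two barrier). *Let $d\ge2$ and $\kappa>1$.*

*(i) $K_{\rm dir}(\kappa)=(\kappa+1)^2/(4\kappa)$.*

*(ii) $K_{\rm mon}(\kappa)=2(\kappa+1)/(\sqrt\kappa+1)^2$, and the bridge attains this value.*

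*(iii) For every $K<B(\kappa)$ there is $\eta>0$, depending only on $K$ and $\kappa$, such that every schedule has a pair in $\mathcal P_\kappa$ with*
$$\mathcal C>KW^2+\eta.$$

*(iv) $B(\kappa)\le K_{\rm all}(\kappa)<2$, so $K_{\rm all}(\kappa)\to2$ as $\kappa\to\infty$. Moreover, $K_{\rm all}(\kappa)-1$ lies between two absolute positive multiples of $\min\{1,(\kappa-1)^6\}$.*

*(v) For every $K<B(\kappa)$ there are $c_0>0$ and $d_0$, depending only on $K$ and $\kappa$, with the following property. If $d\ge d_0$, there is a single pair in $\mathcal P_\kappa$ on which every white-noise schedule with $V\le e^{c_0d}$ has $\mathcal C>KW^2$.*

**Hypotheses.** In (i)–(iv) the schedule may depend on $d$ and $\kappa$, but it is fixed before the pair. In (v) the pair is fixed first.

The lower bounds in (i)–(iv) need only be proved for $d=2$. Indeed, pad a planar pair with an identity block. Diagonal noise preserves the blocks, and $T$ is the identity on the added coordinates, so $\mathcal C$ and $W$ are unchanged.

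### 4.2 Keystone: the rotation is an integral over the numerical range

Let $d=2$ and $e_\psi=(\cos\psi,\sin\psi)$. The curve

$$\psi\in[0,\pi]\longmapsto(\alpha,\beta)=\big(e_\psi^\top\Sigma_0e_\psi,\ e_\psi^\top\Sigma_1e_\psi\big)$$

is an ellipse, which degenerates exactly when the matrices commute. The region $E$ that it bounds is the numerical range of $\Sigma_0+i\Sigma_1$. Call the pair *positive* if the curve is nondegenerate and runs counterclockwise.

Let $\bar\theta$ be the mean of $\theta$ over the rotated pairs $(Q\Sigma_0Q^\top,Q\Sigma_1Q^\top)$, with $Q$ uniform in $SO(2)$. For white noise, $\bar\theta=\theta$. With $e$ uniform on the unit circle, define

$$h(\alpha,\beta)=\mathbb E_e\int_0^1\frac{u\dot v-v\dot u}{(u\alpha+v\beta+e^\top Ne)^2}\,dt. \tag{6}$$

The denominator never vanishes, so $h$ is smooth on $(0,\infty)^2$. It depends on the schedule alone.

**Lemma 1** (Numerical-range formula). *For every planar schedule and every positive pair,*
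$$\bar\theta=-\frac1{4\pi}\iint_Eh(\alpha,\beta)\,d\alpha\,d\beta.$$

*Proof. Idea: express the angular velocity through one-dimensional projections, then apply Green's theorem.* We first show that

$$\dot\theta_t=\frac12\,\mathbb E_e\,\frac{(Je)^\top\dot\Sigma_te}{e^\top\Sigma_te}. \tag{7}$$

Both sides are invariant under a fixed rotation of coordinates, so assume $\Sigma_t=\operatorname{diag}(x^2,y^2)$ at the time considered, with $x,y>0$. Then $\dot S_{21}=\dot\Sigma_{21}/(x+y)$, and (2) gives

$$\dot\theta_t=\frac{\dot\Sigma_{21}}{2(x+y)}\Big(\frac1x-\frac1y\Big).$$

On the right of (7), the diagonal of $\dot\Sigma_t$ contributes an odd function of $\psi$. The off-diagonal part contributes $\dot\Sigma_{21}(\cos^2\psi-\sin^2\psi)$ to the numerator. After division by $x^2\cos^2\psi+y^2\sin^2\psi$, the functions $\cos^2\psi$ and $\sin^2\psi$ have means $1/(x(x+y))$ and $1/(y(x+y))$. This proves (7).

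Apply (7) to the rotated pair and write $Q^\top e=e_\psi$. The vectors $e$ and $e_\psi$ are independent and uniform. Also $(Je_\psi)^\top\Sigma_0e_\psi=\alpha'(\psi)/2$, and likewise for $\beta$. Thus

$$\bar\theta=\frac14\,\mathbb E_{e,\psi}\int_0^1\frac{\dot u\,\alpha'+\dot v\,\beta'+2(Je)^\top\dot Ne}{u\alpha+v\beta+e^\top Ne}\,dt.$$

Reflecting $e$ in a coordinate axis preserves $e^\top Ne$ and negates $(Je)^\top\dot Ne$, so the last term has mean zero. What remains is $\frac1{4\pi}\oint_{\partial E}(\Lambda_0\,d\alpha+\Lambda_1\,d\beta)$, where

$$(\Lambda_0,\Lambda_1)=\mathbb E_e\int_0^1\frac{(\dot u,\dot v)}{u\alpha+v\beta+e^\top Ne}\,dt.$$

Since $\partial_\alpha\Lambda_1-\partial_\beta\Lambda_0=-h$, Green's theorem finishes the proof. $\square$

The integrand of (6) vanishes where $u+v=0$. Elsewhere,

$$u\dot v-v\dot u=(u+v)^2\dot r,\qquad \frac{u\dot v-v\dot u}{(u\alpha+v\beta)^2}=\frac1{\alpha\beta}\frac d{dt}\frac{r\beta}{(1-r)\alpha+r\beta}.$$

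So $\alpha\beta h$ equals $1$, $0$ and $-1$ for the direct, bridge and loop schedules, and

$$0\le\alpha\beta\,h(\alpha,\beta)\le1\qquad\text{for every monotone schedule.} \tag{8}$$

**Corollary 1** (The commutation criterion under noise). *Let $d=2$ and $[\Sigma_0,\Sigma_1]\ne0$. Every monotone white-noise schedule satisfies*
$$W^2<\mathcal C_{\rm bridge}\le\mathcal C\le\mathcal C_{\rm dir}.$$
*Some non-monotone white-noise schedule, depending on the pair, gives exactly the OT map.*

*Proof. Idea: monotone schedules turn in the wrong direction.* After an orthogonal change of coordinates, the major axes of $\Sigma_0$ and $\Sigma_1$ are at angles $0$ and $\varphi\in(0,\pi/2)$. The signed area of the ellipse and $\operatorname{tr}(S_0S_1J)$ are both positive multiples of $\sin2\varphi$. So the pair is positive and $\theta_\star\in(0,\pi/2)$.

For every pair, $S_0^{-1}S_1=P^{1/2}U_{\rm dir}^\top$, and taking traces gives $\cos\theta_{\rm dir}>0$. By continuity from $(I,I)$, we have $|\theta_{\rm dir}|<\pi/2$. Lemma 1 and (8) give $\theta_{\rm dir}\le\theta\le0$. Hence $0<\theta_\star\le\theta_\star-\theta\le\theta_\star-\theta_{\rm dir}<\pi$, and (4) gives the inequalities.

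For the last claim, follow the bridge with $k$ copies of the circuit $\Sigma_1\to\Sigma_1+wI\to\Sigma_0+wI\to I\to\Sigma_1$. Then $h=-k/((\alpha+w)(\beta+w))$. As $k\ge1$ and $w\ge0$ vary, $\theta$ takes every positive value, including $\theta_\star$. $\square$

### 4.3 What a good score forces

Use the coordinates $\xi=(\alpha+\beta)/2$ and $\zeta=(\beta-\alpha)/2$, and put $H(\xi,\zeta)=\xi^2h(\xi-\zeta,\xi+\zeta)$. A sheared pair with $z>0$ is positive. Its ellipse is the image of

$$E_R=\Big\{(\xi,\zeta):\ \zeta^2\le\frac{4(\xi-1)(R-\xi)}{(R-1)^2}\Big\}$$

under $(\xi,\zeta)\mapsto(s\xi,z\zeta)$. The integral $\int_1^R\sqrt{(\xi-1)(R-\xi)}\,\xi^{-2}d\xi=\pi(p_R-1)$ shows that $\xi^{-2}d\xi\,d\zeta$ has mass $2\pi\tau_R/\sqrt R$ on $E_R$. Let $\mu_R$ be this measure normalised to mass one, and define

$$m_R(s,z)=\int H(s\xi,z\zeta)\,d\mu_R(\xi,\zeta),\qquad \delta_R(s,z)=\tau_R\big(1+p_Rm_R(s,z)\big).$$

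Both functions are even in $z$. Since $d\alpha\,d\beta=2\,d\xi\,d\zeta$, Lemma 1 gives $\bar\theta=-z\tau_Rm_R/(s\sqrt R)=-(2z\tau_Rp_R/\ell)m_R$. With (5),

$$\theta_\star-\bar\theta=\frac{2z}{\ell}\,\delta_R(s,z)+O(z^3). \tag{9}$$

The error comes from $\theta_\star$ alone, so it does not depend on the schedule.

**Lemma 2** (Defect bound). *Fix $K\ge1$, $1<R<\kappa$, a compact interval $\mathcal I\subset(1,\kappa/R)$ and $\varepsilon>0$. There are $z_0,\eta_0,C>0$, depending only on these data, with the following property. If a planar schedule satisfies $\mathcal C\le KW^2+\eta$ on $\mathcal P_\kappa$, with $0\le\eta\le\eta_0$, then*
$$|\delta_R(s,z)|\le\sqrt{K-1}+\varepsilon+\frac{C\sqrt\eta}{|z|}\qquad(s\in\mathcal I,\ 0<|z|\le z_0).$$

*Proof. Idea: a small excess cost fixes the angle modulo $2\pi$, and continuity fixes the branch.* For small $z_0$, every rotation of a sheared pair with $s\in\mathcal I$ and $0\le z\le z_0$ lies in $\mathcal P_\kappa$. Rotating the pair does not change $W$, $F$ or $\theta_\star$. By (4),

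$$\Big|\sin\frac{\theta-\theta_\star}2\Big|\le q:=\sqrt{\frac{(K-1)W^2+\eta}{4F}},$$

and $q\le1/2$ once $z_0$ and $\eta_0$ are small.

The function $\theta-\theta_\star$ is continuous on the connected set of parameters $(z,Q)$. It vanishes at $(0,I)$, where all matrices are diagonal. Hence $|\theta-\theta_\star|\le2\arcsin q$ throughout. Averaging over $Q$ and using (5) gives

$$|\bar\theta-\theta_\star|\le(1+o(1))\Big(\frac{2z}\ell\sqrt{K-1}+\sqrt{\eta/\ell}\Big).$$

Here $o(1)$ is uniform in $s$ and in the schedule as $z_0,\eta_0\to0$. Multiply by $\ell/(2z)$ and use (9). Evenness covers $z<0$. $\square$

*Proof of the lower bounds in Theorem 1(i), (ii).* Let a schedule have finite score $K$, and apply Lemma 2 with $\eta=0$ and arbitrary $\varepsilon$.

If the schedule is monotone, then $H\ge0$ and $\delta_R\ge\tau_R$, so $K\ge1+\tau_R^2$. If it is noise-free, then $H=\xi^2/(\xi^2-\zeta^2)\ge1$, so $K\ge1+\tau_R^2(1+p_R)^2=p_R^2$. Letting $R\uparrow\kappa$ gives the two stated values. $\square$

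### 4.4 The barrier for arbitrary schedules

Fix $K<B(\kappa)$. We may assume $K\ge1$. Choose $\kappa'\in(1,\kappa)$ with $B(\kappa')>K$, and put

$$R_1=(\kappa')^{1/3},\qquad R_2=(\kappa')^{2/3},\qquad s_0=\sqrt{\kappa/\kappa'}.$$

Then $s_0[1,R_2]\subset(1,\kappa/R_1)$ and $s_0[1,R_1]\subset(1,\kappa/R_2)$.

Write $p_i=p_{R_i}$ and $\tau_i=\tau_{R_i}$. Let $(\lambda_1,\lambda_2)$ be the probability vector proportional to $(p_2/\tau_1,\ p_1/\tau_2)$. For every real $m$,

$$\lambda_1\tau_1(1+p_1m)-\lambda_2\tau_2(1+p_2m)=\gamma:=\frac{p_2-p_1}{p_2/\tau_1+p_1/\tau_2}. \tag{10}$$

With $p=p_1$ we have $p_2=2p^2-1$, $1/\tau_1=(p+1)/\sqrt{p^2-1}$ and $1/\tau_2=p/\sqrt{p^2-1}$. Therefore

$$\gamma=\frac{(2p+1)(p-1)\sqrt{p^2-1}}{(2p+1)(p^2+p-1)}=\sqrt{B(\kappa')-1}>\sqrt{K-1}.$$

We now produce one number $m$ that serves both shapes. Exchanging two averaging operators is a classical device in the theory of iterated spherical means [Joh55]. Here the averages are over coordinatewise dilations.

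*Proof of Theorem 1(iii). Idea: average the first shape over the ellipse of the second, and the second over the ellipse of the first.* Choose $\varepsilon\in(0,1)$ so small that

$$\gamma':=\frac{1+\varepsilon}{1-\varepsilon}\big(\sqrt{K-1}+\varepsilon\big)<\gamma.$$

Take $z_0<1$, $\eta_0$ and $C$ from Lemma 2, valid for both shapes on the two intervals above. Suppose a schedule satisfies $\mathcal C\le KW^2+\eta$ on $\mathcal P_\kappa$, with $\eta\le\eta_0$.

To make the term $1/|z|$ integrable, we hollow out the ellipses. The image of $E_R$ under $(\xi,\zeta)\mapsto(\xi,\varepsilon\zeta)$ has $\mu_R$-mass $\varepsilon$. Let $\nu_R$ be $\mu_R$ conditioned on the complement of this image. Then

$$\int H(s\xi,z\zeta)\,d\nu_R=\frac{m_R(s,z)-\varepsilon\,m_R(s,\varepsilon z)}{1-\varepsilon}.$$

On each vertical section of the hollow ellipse, $\int d\zeta/|\zeta|=2\log(1/\varepsilon)$. So $\int|\zeta|^{-1}d\nu_R<\infty$. Define

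$$m=\iint H(s_0\xi\xi',\,z_0\zeta\zeta')\,d\nu_{R_1}(\xi,\zeta)\,d\nu_{R_2}(\xi',\zeta').$$

The integrand is continuous on a compact set. Integrating first in $(\xi,\zeta)$ gives

$$\tau_1(1+p_1m)=\int\frac{\delta_{R_1}(s_0\xi',z_0\zeta')-\varepsilon\,\delta_{R_1}(s_0\xi',\varepsilon z_0\zeta')}{1-\varepsilon}\,d\nu_{R_2}(\xi',\zeta').$$

The other order of integration gives the same identity with the indices exchanged. Lemma 2 now yields

$$|\tau_i(1+p_im)|\le\gamma'+C'\sqrt\eta\qquad(i=1,2),$$

where $C'$ depends on neither the schedule nor $\eta$. By (10), $\gamma\le\gamma'+C'\sqrt\eta$. This is false for a sufficiently small $\eta>0$ that depends only on $K$ and $\kappa$. $\square$

### 4.5 Schedules that know the covariances

*Proof of Theorem 1(v). Idea: replace the two averages by quadrature rules, and place all the nodes in one block-diagonal pair.* Keep the constants of (10). For white noise $N=wI$, put $\sigma=w/(u+v)$ where $u+v>0$. Then

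$$h(\alpha,\beta)=\int\frac{\dot r\,dt}{((1-r)\alpha+r\beta+\sigma)^2},\qquad H(\xi,0)=\int\Big(\frac{\xi}{\xi+\sigma}\Big)^2\dot r\,dt.$$

By the second formula, $s\mapsto m_R(s,0)$ extends holomorphically to $\operatorname{Re}s>0$, with modulus at most $V$. By the first,

$$m_R(s,z)=m_R(s,0)+O(V|z|) \tag{11}$$

uniformly for $s\in[1,\kappa]$ and small $z$.

*Step 1 (quadrature).* Let $n=\lfloor d/4\rfloor$. For $i=1,2$, take the $n$-point Gauss rule for the $\xi$-marginal of $\mu_{R_{3-i}}$. It has nodes $\xi_{ij}\in(1,R_{3-i})$ and positive weights $\omega_{ij}$ with sum one, and it is exact in degrees below $2n$.

Bernstein's theorem [Tre13, Theorem 8.2] states that a function holomorphic and bounded by $V$ in the Bernstein ellipse of parameter $\varrho>1$ about an interval is, on that interval, within $2V\varrho^{-k}/(\varrho-1)$ of a polynomial of degree at most $k$. Fix $\varrho=\varrho(\kappa)$ so that this ellipse about $[1,\kappa]$ lies in the right half-plane. For both values of $i$,

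$$\sum_j\omega_{ij}\,m_{R_i}(s_0\xi_{ij},0)=m+O(V\varrho^{-2n}),\qquad m:=\iint H(s_0\xi\xi',0)\,d\mu_{R_1}d\mu_{R_2}.$$

Put $\delta_{ij}=\delta_{R_i}(s_0\xi_{ij},0)$. By (10) and Cauchy–Schwarz,

$$\Big(\sum_{i,j}\lambda_i\omega_{ij}\delta_{ij}^2\Big)^{1/2}\ge\lambda_1\sum_j\omega_{1j}\delta_{1j}-\lambda_2\sum_j\omega_{2j}\delta_{2j}=\gamma+O(V\varrho^{-2n}).$$

Take $c_0=\frac14\log\varrho$ and fix $K'\in(K,1+\gamma^2)$. If $V\le e^{c_0d}$, then $V\varrho^{-2n}\le\varrho^{2-d/4}$. So for all large $d$, every such schedule satisfies

$$1+\sum_{i,j}\lambda_i\omega_{ij}\delta_{ij}^2\ge K'. \tag{12}$$

*Step 2 (the pair).* Take the direct sum of the $2n$ sheared pairs with shapes $R_i$, scales $s_0\xi_{ij}$ and shears

$$z_{ij}=\tfrac z2\sqrt{\lambda_i\omega_{ij}\ell_{ij}},\qquad \ell_{ij}=s_0\xi_{ij}(R_i+1).$$

Pad it with an identity block to dimension $d$. For small $z>0$ this pair lies in $\mathcal P_\kappa$. Both $T$ and the OT map are block diagonal, so their costs add over the blocks. In each block $\theta=\bar\theta$. Equations (4), (5), (9) and (11) give

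$$W^2=z^2+O(z^4),\qquad \mathcal C=z^2\Big(1+\sum_{i,j}\lambda_i\omega_{ij}\delta_{ij}^2\Big)+O(z^3).$$

For fixed $d$, the errors are uniform over schedules with $V\le e^{c_0d}$. By (12), one sufficiently small $z$ gives $\mathcal C>KW^2$ for all of them. $\square$

### 4.6 Matching upper bounds in every dimension

Let $(x_i,f_i)$ and $(y_j,g_j)$ be orthonormal systems of eigenpairs of $\Sigma_0$ and $\Sigma_1$, and put $q_{ij}=f_i^\top g_j$. We compare all three costs through the weights $q_{ij}^2$, a device familiar from quantum hypothesis testing [NS09].

**Lemma 3** (Scalar comparison). *In every dimension,*
$$W^2\ge\sum_{i,j}q_{ij}^2\frac{(x_i-y_j)^2}{2(x_i+y_j)},\qquad \mathcal C_{\rm bridge}=\sum_{i,j}q_{ij}^2\big(\sqrt{x_i}-\sqrt{y_j}\big)^2,$$
$$\mathcal C_{\rm dir}\le\sum_{i,j}q_{ij}^2\frac{(x_i-y_j)^2(x_i+y_j)}{8x_iy_j}.$$

*Proof. Idea: expand in the two eigenbases and optimise term by term.* For orthogonal $Q$, put $q'_{ij}=g_j^\top Qf_i$. Both $(q_{ij})$ and $(q'_{ij})$ are orthogonal matrices, so

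$$\|S_1Q-S_0\|_F^2=\sum_{i,j}\Big[\tfrac12(x_i+y_j)\big(q_{ij}^2+(q'_{ij})^2\big)-2\sqrt{x_iy_j}\,q_{ij}q'_{ij}\Big].$$

Minimising each term over $q'_{ij}\in\mathbb R$ gives the bound on $W^2$. Taking $Q=I$ gives the bridge cost.

For $x>0$ we have $(\sqrt x+1)^2(x+1)\ge8x$, hence $(\sqrt x-1)^2\le\frac18(x-1)^2(1+1/x)$. Applying this to $P$ gives

$$\mathcal C_{\rm dir}=\operatorname{tr}\big[S_0(P^{1/2}-I)^2S_0\big]\le\tfrac18\operatorname{tr}\big[(\Sigma_1-\Sigma_0)(\Sigma_0^{-1}+\Sigma_1^{-1})(\Sigma_1-\Sigma_0)\big].$$

Finally use $f_i^\top(\Sigma_1-\Sigma_0)g_j=(y_j-x_i)q_{ij}$. $\square$

Relative to the first sum, the termwise ratios are $2(x+y)/(\sqrt x+\sqrt y)^2$ for the bridge and $(x+y)^2/(4xy)$ for the direct map. Both increase with $\max(x/y,y/x)$, which is at most $\kappa$ on $\mathcal P_\kappa$. This completes Theorem 1(i) and (ii), and shows that $K_{\rm all}<2$.

**Lemma 4** (Sixth-order accuracy of the loop). *There are absolute constants $\varepsilon_0,C>0$ such that, in every dimension, the loop has score at most $1+C(\kappa-1)^6$ when $\kappa\le1+\varepsilon_0$.*

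*Proof. Idea: reversing the direct rotation cancels the asymmetry up to a double commutator.* Put $\varepsilon=\kappa-1$ and $\Delta=U_{\rm dir}-I$. All implied constants are absolute. The matrices $S_0-I$, $S_1-I$, $P-I$ and $\Delta$ have operator norm $O(\varepsilon)$, and $\Delta+\Delta^\top=-\Delta^\top\Delta$.

The matrix $S_1U_{\rm dir}S_0=S_0P^{1/2}S_0$ is symmetric, so

$$[S_0,S_1]=S_1\Delta S_0-S_0\Delta^\top S_1. \tag{13}$$

The right side differs from $2\Delta$ by a matrix of Frobenius norm $O(\varepsilon)\|\Delta\|_F$. For small $\varepsilon$, this and the bound $\|S_1-S_0\|_F^2\le2W^2$ give

$$\|\Delta\|_F\le\|[S_0,S_1]\|_F=\|[S_0-I,\,S_1-S_0]\|_F=O(\varepsilon)W.$$

Let $M=S_0S_1U_{\rm dir}^\top$. By (3), the loop has $\mathcal C-W^2=2(\|M\|_1-\operatorname{tr}M)$, where $\|\cdot\|_1$ is the trace norm. Using (13),

$$M-M^\top=[S_1,\Delta]S_0+S_0[S_1,\Delta^\top]=\big[[S_1,\Delta],S_0\big]-S_0[S_1,\Delta^\top\Delta].$$

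Hence $\|M-M^\top\|_F=O(\varepsilon^2)\|\Delta\|_F=O(\varepsilon^3)W$.

Write $M=M_s+M_a$ for its symmetric and antisymmetric parts. For small $\varepsilon$ we have $M_s\succeq I/2$, and so

$$2\|M\|_1\le\|MM_s^{-1/2}\|_F^2+\|M_s^{1/2}\|_F^2=2\operatorname{tr}M+\operatorname{tr}\big(M_aM_s^{-1}M_a^\top\big).$$

Thus $\mathcal C-W^2\le2\|M_a\|_F^2=O(\varepsilon^6)W^2$. $\square$

Part (iii) gives $K_{\rm all}\ge B$, and $B(\kappa)-1$ is comparable to $\min\{1,(\kappa-1)^6\}$. For the matching upper bound, use the loop when $\kappa\le1+\varepsilon_0$ and the bridge otherwise. This proves (iv) and completes Theorem 1.

## 5 Discussion

*One sentence: a schedule chooses one density in the plane, and no density reproduces the optimal rotation on every ellipse.*

In the plane, the schedule-independence found in [Noo26] corresponds to the identity $\alpha\beta h\equiv1$. Noise allows other densities. Monotone schedules keep $\alpha\beta h$ in $[0,1]$, while optimal transport needs a negative integral. Running backwards supplies the sign, but the two-shape identity of Section 4.4 still applies.

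**Edge cases.** For $d=1$ every schedule is optimal. The same holds for commuting pairs under white noise. The hard pairs used here have nearby covariances. In (iii) their excess cost is nevertheless bounded below independently of the schedule, so no sequence of schedules converges to OT uniformly on $\mathcal P_\kappa$. In (v) the required closeness depends on $d$, and only a ratio is claimed.

**Implications.** The map $\Sigma_1^{1/2}\Sigma_0^{-1/2}$ appears in [Noo26] as the formula for the commuting case. For general pairs it is realised by the bridge, which is minimax among monotone schedules for every $\kappa$. It is also minimax among all schedules when the spectra are unrestricted. A uniform cost guarantee below two therefore needs an ingredient outside this class of fixed schedules, such as dependent endpoints, matrix coefficients on the endpoints, a nonlinear interpolant, or tuning to the data.

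**Limits.** We have not determined $K_{\rm all}(\kappa)$ exactly at finite $\kappa$, nor the rate at which it approaches $2$. Corollary 1 is planar: we do not know whether a monotone white-noise schedule can be exactly optimal for a non-commuting pair when $d\ge3$. Part (v) is proved for white noise only.
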